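# The Discovery–Error Frontier of Group-Relative Advantages under Per-Group Reward Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust group-relative advantages limit the effect of corrupted rewards on one update. We ask what the policy can then learn. For a single prompt, an adaptive adversary replaces up to $r$ of the $G$ rewards in every group, and credit is a fixed, locally bounded function of the reported rewards. The goal is to raise a set of responses, whose clean rewards always beat the rest, from probability $p$ to probability $1-q$, where $p,q\le1/2$. Under the expected natural-gradient flow of a tabular policy, we prove that some rule guarantees this if and only if

$$\min\{p,q\}^{r}\max\{p,q\}\ \gtrsim\ (r/G)^{r+1},$$

up to absolute constant factors in $p$ and $q$. A rank rule that does not know $r$ attains this frontier. The lower bound covers every rule in the class and uses two responses with random rewards in $(0,1)$. For binary verifiers and shift-invariant rules, we prove that improvement at every accuracy level is possible if and only if $G\ge4r$. It is achieved by ignoring groups with fewer than $r$ reported successes or failures.

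## 1 Introduction

GRPO and its successors train a language model by sampling $G$ responses to a prompt and converting their rewards into advantages (Shao et al., 2024; Yu et al., 2025; Zheng et al., 2025). One faulty reward can distort all $G$ advantages. Li et al. (2026) show that a single outlier erases the contrast among clean responses, and they restore it with a robust reference and bounded credit. Their guarantee controls the change in credit within a group when at most $r$ rewards are replaced. It leaves open whether the policy improves.

That question has a different structure, because training changes which rewards are typical. Early in training the best response is rare, and its reward looks like an outlier. Late in training bad responses are rare, and a corrupted reward makes one of them look like a discovery. A fixed rule must reinforce the first event and resist the second while seeing only the rewards.

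We determine how well any such rule can do both. We measure discovery by the smallest probability $p$ from which good responses are amplified. We measure error by the probability $q$ that remains on the other responses. Our contributions are:

- We prove that the achievable region is $\min\{p,q\}^r\max\{p,q\}\gtrsim(r/G)^{r+1}$, up to absolute constants in $p$ and $q$. With one corrupted reward this reads $pq\gtrsim G^{-2}$. The lower bound assumes no centering, monotonicity, continuity or invariance of the rule.
- We attain the frontier with a one-parameter rank rule. The rarest response that can be raised to probability $1/2$ has probability of order $(r/G)^{1+1/r}$. For fixed $r$ and large $G$, this is polynomially smaller than the corrupted fraction $r/G$.
- For binary verifiers and shift-invariant rules, we prove the exact threshold $G\ge4r$ for improvement at every accuracy. Among rules with this property, the optimal worst-case time to escape from accuracy $p$ is of order $p^{1-2r}$.

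All results concern one prompt and on-policy updates, without clipping or a KL penalty. Rules see only the rewards of the current group. The positive results use tabular natural-gradient updates. The frontier lower bound applies to expected updates under any differentiable parametrization.

## 2 Background: From Corrupted Groups to Policy Drift

We first reduce policy improvement to the sign of one quantity. We then show that bounded credit does not control this sign.

### 2.1 Advantage rules and per-group corruption

Fix integers $1\le r<G$. An *instance* is a finite response set $\mathcal Y$ with a clean reward law for each response. Deterministic rewards are a special case. A policy $\pi$ with full support draws $y_1,\dots,y_G$ independently, and each response receives an independent clean reward $R_i$ from its law.

An *adversary* knows the instance, the policy and the rule. It sees the group and reports a possibly random vector $z\in\mathbb R^G$ that differs from $R$ in at most $r$ coordinates. Clean and reported rewards are bounded, with a bound that may depend on the instance and the adversary.

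A *rule* is a Borel map $A:\mathbb R^G\to\mathbb R^G$ that is bounded on bounded sets. It gives credit $A_i(z)$ to response $i$. A rule with internal randomness, such as a random block partition, is represented by its mean. The class contains GRPO, leave-one-out and median baselines, rank rules, and the RoVR credit of Li et al. (2026).

Let $f(y)=G^{-1}\sum_i\mathbb E[A_i(z)\mid y_i=y]$ be the mean credit of response $y$. The expected update is

$$\mathbb E\Big[\frac1G\sum_iA_i(z)\nabla\log\pi(y_i)\Big]=\sum_yf(y)\nabla\pi(y).\tag{1}$$

For a tabular policy, its natural-gradient flow (Kakade, 2001) is

$$\dot\pi_t(y)=\pi_t(y)\Big(f_t(y)-\sum_{y'}\pi_t(y')f_t(y')\Big).\tag{2}$$

The adversary may change its strategy over time. A trajectory is any absolutely continuous solution of (2).

### 2.2 Separated sets and the improvement margin

A nonempty proper subset $U\subset\mathcal Y$ is *separated* if the clean reward of any response in $U$ almost surely exceeds that of any response outside $U$. We call these responses *good* and *bad*, respectively. With deterministic rewards, every nontrivial upper level set is separated.

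Write $v=\pi(U)$, and let $K\sim\mathrm{Bin}(G,v)$ count the good responses in a group. The *margin* is the gap in mean credit, a quantity also used by Rad et al. (2026):

$$\Gamma=\mathbb E_\pi[f\mid U]-\mathbb E_\pi[f\mid U^c]=\frac{\mathbb E\sum_iA_i(z)\,(\mathbf 1\{y_i\in U\}-v)}{Gv(1-v)}.\tag{3}$$

Summing (2) over $U$ gives

$$\frac{d}{dt}\log\frac{v}{1-v}=\Gamma.\tag{4}$$

For $p,q\in(0,1/2]$, a rule is *$(p,q)$-improving* if $\Gamma>0$ for every instance, separated set and adversary whenever $p\le v\le1-q$.

**Proposition 2.1.** *Let $A$ be continuous and permutation equivariant, with $A(0)=0$. Suppose that $A(-\Delta,0,\dots,0)=(-\alpha,b,\dots,b)$ for some $\Delta,\alpha>0$ and $b\ge0$. For all sufficiently small $\delta>0$, on the two-response instance with rewards $\delta$ and $0$, one corruption per group forces $\Gamma\le-\alpha/(2G)$ at every $v\in(0,1)$.*

By (4), the better response then vanishes from every initialization. The hypotheses hold for mean baselines and for GRPO with a positive variance floor. They also hold for the bounded credit of Li et al. (2026) with a single-block reference and a positive scale floor, since that reference lies strictly between $-\Delta$ and $0$. A bounded penalty on the outlier can still exceed the whole clean signal.

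## 3 Rank Credit and Count Filtering for Group-Relative Policy Optimization

We use one rule for real-valued rewards and another for binary verifiers.

### 3.1 Top-weighted rank credit

Let $\operatorname{rk}_i(z)$ be the rank of $z_i$, with rank $1$ for the largest report and uniform tie-breaking. For $\rho\ge0$, define

$$A_i^\rho(z)=\frac1{G-1}\sum_{j\ne i}\operatorname{sign}(z_i-z_j)+\rho\,\mathbb E\big[2^{-\operatorname{rk}_i(z)}\big],\tag{5}$$

where the expectation is over tie-breaking. The first term is the Wilcoxon rank score. The second is a bonus for the leading ranks. The credits have a constant sum, so centering them leaves the margin unchanged.

**Proposition 3.1.** *For every instance, separated set and adversary, $A^\rho$ satisfies*

$$\Gamma\ \ge\ \max\Big\{-1,\ 1-\frac{2r}{Gv(1-v)}\Big\}+\rho\,\frac{2^{-r-1}\,\mathbb P(K>r)-v}{Gv(1-v)}.\tag{6}$$

For example, with $G=16$ and $r=1$, the rule $A^0$ is $(0.15,0.15)$-improving, however small the reward gap.

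The *mirror* of a rule $A$ is $A^\dagger(z)=-A(\mathbf 1-z)$. Replacing each clean and reported reward $x$ by $1-x$ exchanges good and bad responses. It turns a margin of $A^\dagger$ at $v$ into the same margin of $A$ at $1-v$. Mirroring therefore exchanges the roles of $p$ and $q$.

### 3.2 Count filtering for binary verifiers

Suppose each response is correct or incorrect, with clean reward $1$ or $0$. Other reports can be rounded first, so we take $z\in\{0,1\}^G$. With $\ell=\sum_iz_i$, define

$$A_i^{\mathrm{filt}}(z)=\Big(z_i-\frac\ell G\Big)\mathbf 1\{r\le\ell\le G-r\}.\tag{7}$$

For $r=1$ the filter drops only unanimous groups, as DAPO does (Yu et al., 2025).

### 3.3 Discovery, error, and the size of the bonus

The following heuristic explains the exponents, ignoring factors exponential in $r$. A good response of probability $p\ll r/G$ escapes the adversary only if $r$ other good responses share its group. This has probability about $(Gp/r)^r$ and earns about $\rho$. Otherwise the adversary makes the response lose about $1$. Discovery thus requires $\rho(Gp/r)^r\gtrsim1$.

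The adversary can also award the bonus to a bad response. The roughly $Gq$ bad responses in a group offset this only if $Gq\gtrsim\rho$. Eliminating $\rho$ gives the frontier.

A general rule can use magnitudes and ties, and it can behave differently on each reward distribution. The next section shows that this freedom improves the frontier by at most a constant factor.

## 4 Theoretical Guarantees

We state the frontier, the two ways in which a rule can fail, and the binary threshold. Proofs are in Appendices B–D.

**Theorem 4.1 (Discovery–error frontier).** *Let $1\le r<G$ and $p,q\in(0,1/2]$. Put $\Phi=\min\{p,q\}^r\max\{p,q\}$.*

*(a) Suppose $\Phi\ge(210\,r/G)^{r+1}$. Set $\rho=G\max\{p,q\}/4$, and use $A^\rho$ if $p\le q$ and its mirror otherwise. Then $\Gamma\ge1/2$ for every instance, separated set and adversary whenever $p\le v\le1-q$. Along (2), every separated set with $\pi_0(U)\ge p$ satisfies*

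$$\pi_t(U)\ge1-q\qquad\text{for all }t\ge2\log\frac1{pq}.$$

*(b) Suppose $\Phi<\big(r/(400\,G)\big)^{r+1}$. Then no rule is $(p,q)$-improving. For every rule there are an adversary and an instance with one good and one bad response on which the flow started at $v=p$ never reaches $1-q$. The clean rewards are random, and all clean and reported rewards lie in $(0,1)$.*

For $p\le q$, the rule in (a) depends only on $G$ and the target error $q$. It therefore attains the frontier simultaneously for all budgets $r\le Gq/210$. The constants are not optimized, and (6) is the more useful bound at small group sizes.

Part (b) follows from a more explicit statement.

**Theorem 4.2 (Extinction or a barrier).** *Let $p,q\in(0,1/2]$ satisfy*

$$(26+32\,Gq)\Big(\frac{12\,Gp}{r}\Big)^{r}<1.\tag{8}$$

*For every rule there are an adversary and a separated two-response instance, with random rewards and all reports in $(0,1)$, for which one of the following holds.*

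1. *Extinction: $\Gamma<0$ for all $v\in(0,p]$, and the flow started at $p$ converges to $0$.*
2. *Barrier: $\Gamma\le0$ on a nonempty open subinterval of $(p,1-q)$.*

With two responses, the update (1) equals $\Gamma\nabla v$. Under any differentiable parametrization and any positive semidefinite preconditioner $P$, we have $\dot v=\Gamma\,\nabla v^{\top}P\nabla v$. An interval on which $\Gamma\le0$ cannot be crossed upward. The proof of Theorem 4.1(b) produces such an interval, so that result also holds for the ordinary gradient flow.

**Corollary 4.3 (The rarest recoverable response).** *Let $G\ge420r$, and let $p_\star$ be the infimum of the $p$ for which some rule is $(p,1/2)$-improving. Then*

$$\Big(\frac r{400G}\Big)^{1+1/r}\le p_\star\le\bar p:=2^{1/r}\Big(\frac{210r}G\Big)^{1+1/r}.$$

*Running $A^{G/8}$ and then its mirror, each for time $2\log(2/\bar p)$, raises every separated set from probability at least $\bar p$ to probability at least $1-\bar p$.*

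A fixed rule with $p=q$ needs $p\ge r/(400G)$. For fixed $r$ and large $G$, one change of rule therefore does polynomially better than every fixed rule.

The positive result also holds with sampled groups and finite steps. At each step, draw $N$ groups. Let $\widehat f(y)$ be the average credit given to occurrences of $y$, or $0$ if there are none. Update by $\pi_{n+1}(y)\propto\pi_n(y)e^{\eta\widehat f(y)}$.

**Proposition 4.4 (Finite batches).** *In Theorem 4.1(a), take $p\le q$. Set $H=2+\rho$, $\eta=H^{-2}$ and $T=\lceil8H^2\log(1/(pq))\rceil$. Fix $\delta\in(0,1)$ and a separated set with $\pi_0(U)\ge p$. If*

$$N\ge512H^2p^{-2}\big(|\mathcal Y|+\log(2T/\delta)\big),$$

*then with probability at least $1-\delta$, $\pi_n(U)\ge1-q$ for some $n\le T$. The adversary may see the whole batch before corrupting it.*

For binary verifiers the trade-off can disappear. Call a rule *exact* if $\Gamma>0$ at every accuracy $v\in(0,1)$, for every binary instance and adversary.

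**Theorem 4.5 (Exact learning with a verifier).** *Consider rules with $A(0,\dots,0)=A(1,\dots,1)$, a class that contains all shift-invariant rules.*

*(a) An exact rule exists if and only if $G\ge4r$. In that case $A^{\mathrm{filt}}$ is exact, and its flow converges to accuracy $1$ from every positive accuracy.*

*(b) A permutation-equivariant exact rule assigns one common constant to all responses in all groups with $\ell<r$ or $\ell>G-r$.*

*(c) As $p\to0$, the worst-case time for the flow to move from accuracy $p$ to $1/2$ is $\Omega(p^{1-2r})$ for every exact rule. It is $O(p^{1-2r})$ for $A^{\mathrm{filt}}$ when $G\ge4r$. The constants depend on $G$, $r$ and the rule.*

The filter (7) extends to a shift-invariant rule by replacing $z_i$ with $\mathbf 1\{z_i>\min_jz_j\}$. The threshold in (a) is therefore also exact within the shift-invariant class. A third reward value removes the possibility of improvement at every level.

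**Proposition 4.6 (Partial credit).** *For any $G\ge2$ and $r=1$, no rule has $\Gamma>0$ at every $v\in(0,1)$, against every adversary, on all separated two-response instances with possibly random rewards in $\{0,1,2\}$.*

## 5 Conclusion

Under per-group corruption, a fixed reward-only rule pays for discovering rare responses with residual error. Theorem 4.1 determines this trade-off up to absolute constants, and rank credit attains it. With binary rewards and shift-invariant rules, the trade-off can be removed exactly when $G\ge4r$, at a polynomial cost in time.

Several questions remain open. These include the sharp constants and positive results when parameters are shared across prompts. We also do not know whether the permanent trap in Theorem 4.1(b) can be built with deterministic rewards and a tabular policy.

## A Related Work

The closest work is Li et al. (2026), from which we take the model of $r$ replaced rewards per group. Their impossibility result concerns raw residuals with a shared scale, and their credit guarantee concerns one group. Theorem 4.1 concerns the trained policy and all rules of Section 2.1. We do not study their sequence-weight channel.

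**Noisy and manipulated verifiers.** Rad et al. (2026) analyze GRPO with fixed false-positive and false-negative rates through a replicator-type flow. They show that the sign of Youden's index decides whether it learns. Cai et al. (2025) correct the gradient for such noise. Our adversary chooses its errors after seeing the group, so the effective error rates depend on the policy. Lyu et al. (2026) construct attacks on GRPO that alter stored answers before training.

**Corruption-robust policy optimization.** Zhang et al. (2021) allow an $\varepsilon$ fraction of episodes in an MDP to be corrupted. They prove an $\Omega(\varepsilon)$ lower bound on suboptimality, an $O(\sqrt\varepsilon)$ guarantee for bounded corruption, and an $O(\varepsilon^{1/4})$ guarantee for unbounded corruption. Choromanski et al. (2019) recover gradients from corrupted evaluations by robust regression. These models differ from ours, and the results do not address the least recoverable probability at a finite group size.

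**Rank-based updates.** Linear and exponential rank weights are classical selection schemes (Blickle and Thiele, 1996), so neither ingredient of (5) is new. Without corruption, rank-based natural gradients improve reward quantiles (Akimoto and Ollivier, 2013; Ollivier et al., 2017). Parmas et al. (2026) give unbiased gradients for order-statistic objectives. Our contribution is the analysis under corruption and the optimality of rank credit among all rules.

**Filtering and lower-bound techniques.** Removing groups with extreme accuracy is an existing practice, motivated by training efficiency (Bae et al., 2025; Yu et al., 2025). Theorem 4.5 gives it a role in robustness. The count $4r$ resembles the bound for masking quorums (Malkhi and Reiter, 1998). Contamination that makes different situations indistinguishable is a standard device (Huber, 1965). In Appendix C the budget prevents complete indistinguishability, and we control the remainder by choosing a nearly extremal reward law.

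## B Proofs for Collapse and Rank Credit

This appendix proves Propositions 2.1, 3.1 and 4.4 and the positive half of Theorem 4.1.

### B.1 Collapse under one corruption

*Proof of Proposition 2.1.* If the group contains a good response, the adversary chooses one uniformly and reports $-\Delta$ for it. First evaluate the credits at $\delta=0$. Condition on the number $k$ of good responses among $y_2,\dots,y_G$, which is independent of $y_1$.

If $k=0$, response $1$ receives $-\alpha$ when good and $0$ when bad. If $k\ge1$, it receives $b-(\alpha+b)/(k+1)$ on average when good and $b$ when bad. Each difference is at most $-\alpha/G$.

Only finitely many report vectors occur, and each is continuous in $\delta$. For small $\delta$, every credit is therefore within $\alpha/(4G)$ of its value at $\delta=0$. Hence $\Gamma\le-\alpha/(2G)$ for all $v$. ∎

### B.2 The margin of rank credit

*Proof of Proposition 3.1.* The Wilcoxon scores sum to zero. In their sum over good responses, comparisons between two good responses cancel. What remains is $(G-1)^{-1}$ times a sum of $K(G-K)$ signs, all equal to $+1$ before corruption.

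Put $\kappa=K(G-K)/(G-1)$. The sum of good scores is always at least $-\kappa$. Each corruption changes at most $G-1$ signs, each by at most $2$, so the sum is also at least $\kappa-2r$.

If $K>r$, some good response is uncorrupted. The highest-ranked uncorrupted response is then good, and its rank is at most $r+1$. The bonuses are nonnegative and sum to at most $\rho$. Thus, for every permitted report,

$$\sum_iA_i^\rho(z)(\mathbf 1\{y_i\in U\}-v)\ \ge\ g(K):=\max\{-\kappa,\kappa-2r\}+\rho\big(2^{-r-1}\mathbf 1\{K>r\}-v\big).\tag{9}$$

Take expectations, using $\mathbb E\kappa=Gv(1-v)$ and convexity of the maximum. Dividing by $Gv(1-v)$ gives (6). ∎

*Proof of Theorem 4.1(a).* By mirroring, assume $p\le q$. Then $q\ge210r/G$ and $\rho=Gq/4$. For $v\le1-q$, the negative part of the bonus term in (6) has size $\rho/(G(1-v))\le1/4$.

If $16r/G\le v\le1-q$, then $Gv(1-v)\ge8r$. The right side of (6) is at least $3/4-1/4=1/2$.

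Now suppose $p\le v<16r/G$. Put $n=r+1$ and $x=Gv/n\le16$. The group contains $n$ disjoint blocks of size $\lfloor G/n\rfloor\ge G/(2n)$. Each block contains a good response with probability at least $1-e^{-x/2}\ge x/(2+x)\ge x/18$. Hence $\mathbb P(K>r)\ge(x/18)^n$. Since $n\le2r$ and $x\ge Gp/(2r)$,

$$\frac{\rho\,2^{-n}\,\mathbb P(K>r)}{Gv}\ \ge\ \frac{Gq}{4}\cdot\frac{x^r}{n\,36^{n}}\ \ge\ \frac{p^rq}{4}\Big(\frac G{72r}\Big)^{r+1}\ \ge\ \frac14\Big(\frac{210}{72}\Big)^2>2.$$

The right side of (6) is therefore at least $-1+2-1/4>1/2$.

By (4), the log-odds grows at rate at least $1/2$ on $[p,1-q]$. This interval has log-odds length at most $\log(1/(pq))$, which gives the time bound. The right side of (6) is continuous in $v$, so the margin is positive on a neighborhood of $1-q$. A trajectory that reaches this level cannot fall below it. ∎

### B.3 Sampled updates

*Proof of Proposition 4.4.* Condition on the past and suppose $v\in[p,1-q]$, so that $v(1-v)\ge p/2$. Let $\widehat\pi$ be the empirical law of the $NG$ responses, and let $K_j$ count the good responses in group $j$. Put $\widehat\Gamma=\mathbb E_\pi[\widehat f\mid U]-\mathbb E_\pi[\widehat f\mid U^c]$. Since $|\widehat f|\le H$, inequality (9) gives

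$$v(1-v)\widehat\Gamma=\sum_y\pi(y)\widehat f(y)(\mathbf 1\{y\in U\}-v)\ \ge\ \frac1{NG}\sum_{j=1}^Ng(K_j)-H\|\widehat\pi-\pi\|_1.$$

The right side does not depend on the adversary's reports. We have $|g|\le GH$, and the preceding proof shows that $\mathbb Eg(K)\ge Gv(1-v)/2$.

Let $\varepsilon=p/16$. By Hoeffding's inequality, the first term falls more than $\varepsilon$ below its mean with probability at most $e^{-N\varepsilon^2/(2H^2)}$. By the same inequality and a union bound over subsets of $\mathcal Y$, the quantity $H\|\widehat\pi-\pi\|_1$ exceeds $\varepsilon$ with probability at most $2^{|\mathcal Y|}e^{-NG\varepsilon^2/(2H^2)}$. Thus $\widehat\Gamma\ge1/4$ except with probability $\delta/T$.

The values of $\widehat f$ lie in an interval of length $H$. Apply Jensen's inequality on $U$ and Hoeffding's lemma on $U^c$. The log-odds increases by

$$\log\mathbb E_\pi[e^{\eta\widehat f}\mid U]-\log\mathbb E_\pi[e^{\eta\widehat f}\mid U^c]\ \ge\ \eta\widehat\Gamma-\frac{\eta^2H^2}8\ \ge\ \frac\eta8.$$

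Since $T\eta/8\ge\log(1/(pq))$, a union bound over the first $T$ steps completes the proof. ∎

## C Proofs for the Frontier Lower Bound

We associate two numbers $M_+$ and $M_-$ with an arbitrary rule. They measure how much a response can gain or lose through its own report. If $M_+/M_-$ is large, we construct a barrier. Otherwise we force extinction.

### C.1 Symmetrization and extremal credit

Let $a(x;Z)$ be the credit of a response with report $x$ when the other reports are $Z\in\mathbb R^{G-1}$, averaged over its position and the order of the others. Every adversary below treats positions symmetrically. With $Z=(z_2,\dots,z_G)$, equation (3) then becomes

$$v(1-v)\Gamma=\mathbb E\big[a(z_1;Z)(\mathbf 1\{y_1\in U\}-v)\big].\tag{10}$$

Let $\mathcal P$ be the set of atomless probability laws with compact support in $(0,1)$. It is closed under finite mixtures and under conditioning on events of positive probability. Write $a(\xi;Z)=\int a(x;Z)\,\xi(dx)$, and let $\mathbb E_\mu$ denote expectation over $Z\sim\mu^{\otimes(G-1)}$. With $x^\pm=\max\{\pm x,0\}$, define

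$$L_\pm(\mu,\xi)=\mathbb E_\mu\big[(a(\xi;Z)-a(\mu;Z))^\pm\big],\qquad M_\pm=\sup_{\mu,\xi\in\mathcal P}L_\pm(\mu,\xi).$$

Both suprema are finite because $A$ is bounded on $[0,1]^G$.

### C.2 Corruption that preserves the reward law

Changing one report can change the credit of every response. The following construction makes these side effects cancel.

Fix $\mu,\xi_1,\dots,\xi_d\in\mathcal P$ and positive weights $w_j$ with sum $m<1$. Put

$$\lambda=\frac1m\sum_jw_j\xi_j,\qquad\bar\mu=(1-m)\mu+m\lambda.$$

Suppose that clean rewards have law $\bar\mu$ under the current policy, and that a response is good exactly when its clean reward exceeds a threshold $\tau$.

Independently for each response, the adversary draws a mixture component, or *type*, from its conditional law given the clean reward. A response is *unmarked* with probability $1-m$ and then has reward law $\mu$. It is *marked with type $j$* with probability $w_j$ and then has reward law $\xi_j$.

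Call a stochastic matrix $Q$ *admissible* if $\sum_jw_jQ_{jl}=w_l$ for all $l$. To *relabel* a response of type $j$ by $Q$ is to report an independent draw from $\sum_lQ_{jl}\xi_l$. Fix an admissible $Q$, and admissible matrices $Q^0(Z)$ that are Borel and symmetric in $Z$. The adversary acts as follows.

- With exactly one marked response, it relabels that response by $Q^0$, evaluated at the other rewards.
- With at least $2$ and at most $r$ marked responses, it relabels each of them by $Q$.
- Otherwise it changes nothing.

At most $r$ rewards are changed. Let $k$ count the marks among responses $2,\dots,G$.

**Lemma C.1.** *The pair $(Z,k)$ has the same law as without corruption, and it is independent of the type and clean reward of response $1$. With $D=a(z_1;Z)-a(\bar\mu;Z)$,*

$$v(1-v)\Gamma=\mathbb E[D\,\mathbf 1\{y_1\in U\}]=-\mathbb E[D\,\mathbf 1\{y_1\notin U\}].\tag{11}$$

*Proof.* Condition on the type and clean reward of response $1$, on the set $S$ of other marked responses, and on all unmarked rewards. These determine which action is taken and which matrix is used. The types on $S$ remain independent with law $(w_j/m)_j$, and an admissible matrix preserves this law. Under every action, the reports on $S$ are therefore independent with law $\lambda$. This proves the first claim.

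Given $(Z,k)$, a first response of type $j$ is relabeled by $Q^0(Z)$ if $k=0$ and by $Q$ if $1\le k<r$. It is unchanged if $k\ge r$. By the first claim and admissibility, $z_1$ has conditional law $\bar\mu$ in each case. Hence $\mathbb ED=0$.

Independence also gives $\mathbb E[a(\bar\mu;Z)(\mathbf 1\{y_1\in U\}-v)]=0$. Subtracting this from (10) and using $\mathbb ED=0$ yields (11). ∎

### C.3 Extinction of a rare good response

**Lemma C.2.** *Suppose $M_->0$, $p\le r/(12G)$ and*

$$(12Gp/r)^r\,(M_++M_-)<M_-/2.\tag{12}$$

*Then the extinction alternative of Theorem 4.2 holds.*

*Proof.* **The instance.** Choose $\mu,\xi\in\mathcal P$ with $L_-(\mu,\xi)\ge\frac34M_-$. Their supports are compact in $(0,1)$. We can therefore choose $\tau<1$ above both supports and $\nu\in\mathcal P$ supported above $\tau$. Put $\varepsilon=p/(1-p)$. The good response has reward law $\nu$, and the bad response has reward law $(1-\varepsilon)\mu+\varepsilon\xi$. This instance does not depend on $v$.

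**The adversary.** At $v\in(0,p]$, use the construction of Section C.2 with

$$(\xi_1,\xi_2,\xi_3)=(\nu,\xi,\mu),\qquad(w_1,w_2,w_3)=\big(v,\ (1-v)\varepsilon,\ v\big).$$

Then $\bar\mu=v\nu+w_2\xi+(1-v-w_2)\mu$ is the clean reward law, and the good responses are exactly those of type $1$. Also $w_2\ge v$ and

$$m=3p-(p-v)(2-\varepsilon)\le3p\le\frac r{4G}<\frac14.$$

Every probability vector $c$ is the first row of an admissible matrix. Indeed, for $j=2,3$, send type $j$ to type $1$ with probability $c_jv/w_j$, and otherwise keep its type.

For $Q$ take $c=(v,w_2,1-v-w_2)$, so that a good response is reported with law $\bar\mu$. For $Q^0(Z)$ take $c=(0,1,0)$ if $a(\xi;Z)<a(\mu;Z)$, and $c=(0,0,1)$ otherwise. The cases $1\le k<r$ contribute zero to (11). Therefore

$$\begin{aligned}(1-v)\Gamma={}&(1-m)^{G-1}\,\mathbb E_\mu\big[\min\{a(\xi;Z),a(\mu;Z)\}-a(\bar\mu;Z)\big]\\&+\mathbb E\big[(a(\nu;Z)-a(\bar\mu;Z))\mathbf 1\{k\ge r\}\big].\end{aligned}\tag{13}$$

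**The loss when no other response is marked.** Suppressing $Z$, the first integrand equals

$$-(a(\xi)-a(\mu))^--v\,(a(\nu)-a(\mu))-w_2\,(a(\xi)-a(\mu)).$$

Since $v+w_2\le m<1/4$, its expectation is at most $-\frac34M_-+(v+w_2)M_-\le-\frac12M_-$.

**The gain when the budget is exceeded.** Put $s=r/G>m$. Compare the law of $(Z,k)$ with the law obtained by marking at rate $s$ instead of $m$, keeping $\lambda$ and $\mu$ fixed. The likelihood ratio is

$$\Big(\frac ms\Big)^k\Big(\frac{1-m}{1-s}\Big)^{G-1-k},$$

which decreases in $k$. We also have $(1-s)^{-(G-1-r)}\le(1+\frac r{G-r})^{G-r}\le e^r$. For $k\ge r$, the ratio is thus at most

$$(1-m)^{G-1}\Big(\frac{em}{s(1-m)}\Big)^r\le(1-m)^{G-1}\Big(\frac{12Gp}r\Big)^r,$$

where we used $m\le3p$, $1-m\ge3/4$ and $4e<12$.

At marking rate $s$, the coordinates of $Z$ are independent with law $\mu_s=(1-s)\mu+s\lambda$. This law belongs to $\mathcal P$, so

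$$\mathbb E_{\mu_s}\big[(a(\nu;Z)-a(\bar\mu;Z))^+\big]\le L_+(\mu_s,\nu)+L_-(\mu_s,\bar\mu)\le M_++M_-.$$

**Conclusion.** Substituting both estimates into (13) and using (12) gives

$$(1-v)\Gamma\le(1-m)^{G-1}\Big[\Big(\frac{12Gp}r\Big)^r(M_++M_-)-\frac{M_-}2\Big]<0.$$

The right side of (13) is a polynomial in $v$. The vector field $v(1-v)\Gamma$ is thus smooth, negative on $(0,p]$ and zero at $0$. Its solution from $p$ converges to $0$. ∎

### C.4 Persistence of a bad response

**Lemma C.3.** *Let $q\in(0,1/2]$ and suppose $M_+>(16Gq+12)M_-$. There are a separated two-response instance and an adversary, with all rewards and reports in $(0,1)$, for which $\Gamma<0$ on a neighborhood of some $v_0\in[1/4,1-q]$.*

*Proof.* **The instance.** Choose $\mu,\xi\in\mathcal P$ with $L_+(\mu,\xi)\ge\frac34M_+$. Since $\mu$ is atomless, there is $\tau$ with $\mu((0,\tau])=q$. Let $\beta$ be $\mu$ conditioned on $(0,\tau]$.

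The function $L_+(\mu,\cdot)$ is convex. After replacing $\xi$ by one of its conditional laws, we may therefore assume that $\xi$ is concentrated on one side of $\tau$.

Put $w=1/(4G)\le1/8$ and $\bar\mu=(1-2w)\mu+w\beta+w\xi$. The good and bad responses have the laws of $\bar\mu$ conditioned above and below $\tau$, respectively. Let $v_0=\bar\mu((\tau,1))$. Then $1-v_0$ is either $(1-2w)q+w$ or $(1-2w)q+2w$. Both values lie in $[q,q+2w]$, so $v_0\in[1/4,1-q]$.

**The adversary.** At $v=v_0$, use the construction of Section C.2 with $(\xi_1,\xi_2)=(\beta,\xi)$, weights $w_1=w_2=w$, and $Q=I$. If $\xi$ lies above $\tau$, let $Q^0$ exchange the two types and call type $1$ special. Otherwise let $Q^0=I$ and call type $2$ special.

Let $E$ be the event that $k=0$ and response $1$ has the special type. On $E$, that response is bad and is reported with law $\xi$. Moreover, $\mathbb P(E)=w(1-2w)^{G-1}\in[w/2,w]$.

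**The margin.** Suppressing $Z$,

$$\begin{aligned}\mathbb E[D\mid E]&=(1-w)\,\mathbb E_\mu[a(\xi)-a(\mu)]-w\,\mathbb E_\mu[a(\beta)-a(\mu)]\\&\ge(1-w)\big(\tfrac34M_+-M_-\big)-wM_+\ \ge\ \tfrac12M_+-M_-.\end{aligned}$$

Hence $\mathbb E[D\mathbf 1_E]\ge wM_+/4-wM_-$.

A bad response falls into one of at most three categories: unmarked with reward at most $\tau$, type $1$, or type $2$ when $\xi$ lies below $\tau$. Outside $E$, each category is reported with its own law $\sigma\in\{\beta,\xi\}$. By Lemma C.1, the category is independent of $(Z,k)$, and $Z\sim\bar\mu^{\otimes(G-1)}$.

Outside $E$, a category of probability $\omega$ therefore contributes at least $-\omega L_-(\bar\mu,\sigma)\ge-\omega M_-$. The probabilities of the categories sum to at most $q+2w$. By (11),

$$-v_0(1-v_0)\Gamma\ \ge\ \frac w4M_+-(q+3w)M_-=\frac w4\big(M_+-(16Gq+12)M_-\big)>0.$$

Keep the adversary's strategy fixed as $v$ varies. The margin is then a polynomial in $v$, so it remains negative near $v_0$. ∎

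### C.5 Completion of the lower bound

*Proof of Theorem 4.2.* Condition (8) implies $p<r/(12G)<1/4$. There are three cases.

If $M_+>(16Gq+12)M_-$, Lemma C.3 gives a barrier immediately to the left of $v_0$.

If $M_+\le(16Gq+12)M_-$ and $M_->0$, then $M_++M_-\le(16Gq+13)M_-$. Condition (8) implies (12), and Lemma C.2 gives extinction.

Otherwise $M_+=M_-=0$. Take any separated two-response instance with laws in $\mathcal P$, and let the adversary do nothing. Let $\nu$ be the good law and $\bar\mu$ the clean reward law. At every $v$, we have $a(\nu;Z)=a(\bar\mu;Z)$ almost surely. Hence $\Gamma=0$ at every $v$, which is a barrier. ∎

*Proof of Theorem 4.1(b).* We construct a nonempty open interval in $(p,1-q)$ on which $\Gamma\le0$. By (4), a trajectory from $p$ cannot cross it. Mirroring preserves the existence of such an interval, so assume $p\le q$.

Put $x=Gp/r$, $y=Gq/r$ and $c=1/400$. The hypothesis is $x^ry<c^{r+1}$, and $x\le y$ gives $x<c$. Therefore

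$$(26+32ry)(12x)^r<(26+32rc)(12c)^r=(26+0.08r)(0.03)^r<1.$$

This is (8), and it still holds when $p$ is replaced by a slightly larger $p'<1/4$. Apply Theorem 4.2 to $(p',q)$. In the extinction case, use the interval $(p,p')$. In the barrier case, use the barrier. ∎

*Proof of Corollary 4.3.* The assumption $G\ge420r$ gives $\bar p\le1/2$. Both bounds on $p_\star$ follow from Theorem 4.1 with $q=1/2$. Part (a) shows that the first phase raises the probability from $\bar p$ to $1/2$. Its mirrored form shows that the second phase raises it from $1/2$ to $1-\bar p$. ∎

## D Proofs for Binary Verifiers and Partial Credit

We first show that the count filter never moves accuracy downward in any group. We then show that exactness forces the filter's inactive region.

### D.1 The count filter

*Proof of sufficiency in Theorem 4.5(a) and the upper bound in (c).* Let $\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN}$ count the true positives, false positives, false negatives and true negatives in a group. Then $\mathrm{FP}+\mathrm{FN}\le r$.

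The credits (7) sum to zero. When $r\le\ell\le G-r$, the total credit of the correct responses is

$$\mathrm{TP}-\frac{K\ell}G=\frac{\mathrm{TP}\cdot\mathrm{TN}-\mathrm{FP}\cdot\mathrm{FN}}G.$$

From $\mathrm{TP}+\mathrm{FP}=\ell\ge r$ we get $\mathrm{TP}\ge\mathrm{FN}$. From $\mathrm{TN}+\mathrm{FN}=G-\ell\ge r$ we get $\mathrm{TN}\ge\mathrm{FP}$. The total is therefore never negative.

If $2r\le K\le G-2r$, every permitted report passes the filter, and

$$\begin{aligned}\mathrm{TP}\cdot\mathrm{TN}-\mathrm{FP}\cdot\mathrm{FN}&=K(G-K)-K\,\mathrm{FP}-(G-K)\,\mathrm{FN}\\&\ge\max\{K,G-K\}\big(\min\{K,G-K\}-r\big)\ \ge\ Gr/2.\end{aligned}$$

Consequently,

$$\dot v=v(1-v)\Gamma\ \ge\ \frac r{2G}\,\mathbb P(2r\le K\le G-2r).$$

For $G\ge4r$ the right side is continuous and positive on $(0,1)$. The rule is thus exact, and $v\to1$. On $(0,1/2]$ the right side is at least a constant multiple of $v^{2r}$. Integration gives time $O(p^{1-2r})$. ∎

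### D.2 Necessity of the inactive region

*Proof of the remaining parts of Theorem 4.5.* Let $A$ be exact. We use the two-response binary instance and adversaries that treat positions symmetrically, so $A$ may be replaced by its symmetrization.

Let $a_1(\ell)$ and $a_0(\ell)$ be the credits of a reported success and a reported failure when $\ell$ successes are reported. By hypothesis, $a_0(0)=a_1(G)$. Subtracting a constant changes no margin, so assume that both are zero.

As $v\to0$ under a fixed strategy, $\Gamma$ converges to the credit of a lone correct response minus the average credit in a group with no correct response. Exactness makes this limit nonnegative.

Fix $1\le\ell\le r-1$. Within its budget, the adversary can give a lone correct response any of three credits:

- $0$, by flipping its reward;
- $a_0(\ell)$, by flipping its reward and $\ell$ others;
- $a_1(\ell)$, by flipping $\ell-1$ other rewards.

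In a group with no correct response, the adversary can make the average credit either $0$ or $\{\ell a_1(\ell)+(G-\ell)a_0(\ell)\}/G$. These choices are independent, so

$$a_0(\ell)\ge0,\qquad a_1(\ell)\ge0,\qquad\ell a_1(\ell)+(G-\ell)a_0(\ell)\le0.$$

Hence all credits vanish for $\ell<r$. The same argument for the mirror shows that they vanish for $\ell>G-r$. This proves (b).

If $K\le2r-1$, the adversary can report $\max\{K-r,0\}<r$ successes. If $K\ge2r$ and $G\le4r-1$, it can report $\min\{K+r,G\}>G-r$ successes. For $G\le4r-1$ it can therefore make every credit zero, which contradicts exactness. This completes (a).

For (c), let the adversary silence every group with $K\le2r-1$ in this way. Response $1$ then has nonzero credit only if at least $2r-1$ other responses are correct. Thus $\Gamma=O(v^{2r-1})$ and $\dot v=O(v^{2r})$. Reaching $1/2$ from $p$ takes time $\Omega(p^{1-2r})$. ∎

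### D.3 Three reward values

*Proof of Proposition 4.6.* Use the symmetrized credit $a$ of Section C.1. If $a(0;Z)=a(1;Z)$ for all $Z\in\{0,1\}^{G-1}$, the uncorrupted binary instance has margin zero.

Otherwise, give the good response reward $2$ and the bad response a uniform reward in $\{0,1\}$. When a group contains exactly one good response, the adversary reports for it a minimizer of $a(\cdot\,;Z)$ over $\{0,1\}$. It leaves all other groups unchanged. With $Z$ uniform on $\{0,1\}^{G-1}$,

$$\lim_{v\to0}\Gamma=\mathbb E\min\{a(0;Z),a(1;Z)\}-\mathbb E\,\frac{a(0;Z)+a(1;Z)}2=-\frac12\,\mathbb E\,|a(1;Z)-a(0;Z)|<0.$$

The margin is therefore negative for all sufficiently small $v$. ∎
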